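\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbf R}
\newcommand{\U}{\mathbf U}
\newcommand{\C}{\mathbf C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Err}{\mathcal E}
\newcommand{\Ball}{\mathfrak B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Primal-Dual Coordinate Methods with the Optimal $O(1/t^2)$ Rate\\
for Nonlinear Convex Cone Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

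\begin{document}
\maketitle

\begin{abstract}
Block coordinate methods converge at the rate $O(1/t^2)$ when no constraint couples the blocks.
For nonlinear convex cone programs (NCCP), Zhu and Zhao proved an expected rate slower than
$t^{-1/2}$ and an almost sure rate slower than $t^{-1/4}$, and later coordinate methods reach
$O(1/t)$ in expectation. We obtain $O(1/t^2)$ from the same kind of block subproblem, with nonsmooth
constraints and no strong convexity. With $N$ blocks and $m$ constraints, our first method reaches
accuracy $\varepsilon$ in $O(N\sqrt{B_GR^2/\varepsilon}+Nm\log(1/\varepsilon))$ block steps, where
$B_G$ is the smoothness constant and $R$ bounds the distance to a solution. The leading term does not
depend on the constraints and matches the lower bound for unconstrained problems. The second method
samples blocks at random and needs far less auxiliary computation. It has the rate $O(1/t^2)$ on every
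sample path, and its expected rate depends on the block smoothness constants. Its probability
complexity bound is logarithmic in the confidence level.
\end{abstract}

\section{Introduction}
Block coordinate descent suits very large problems in learning and signal processing because each
iteration works on a small part of the variables. Without coupling constraints its complexity is well
understood. For $N$ blocks, random selection gives an expected error $O(N/t)$ after $t$ iterations
\cite{Nes12,RT}, and acceleration gives $O(N^2/t^2)$ \cite{Nes12,FR}.

With coupling constraints the known rates are slower. For linear constraints, $O(N/t)$ is proved in
\cite{GXZ,TL}. Zhu and Zhao \cite{ZZ18} introduced the stochastic primal-dual coordinate method (SPDC)
for nonlinear, nonsmooth cone constraints. They proved the expected rate $O(1/t^{1-\alpha})$ and the
almost sure rate $O(1/t^{(1-\alpha)/2})$, where $1/2<\alpha<1$. They later reached $O(N/t)$ in
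expectation \cite{ZZ19}, a rate also obtained for smooth constraints in \cite{Xu21,HJA}. The order $1/t$
agrees with the lower bound of Ouyang and Xu \cite{OX}, but in their example the number $m$ of
constraints grows with $t$.

In many applications $m$ is fixed. The LASSO and Ivanov-regularized support vector machines, for
example, have a single constraint. One can then run a cutting plane method on the multipliers and
compute each cut by an accelerated method, which multiplies the two costs. For smooth constraints and
condition number $\kappa$, Xu \cite{Xu22} obtains $O(m\sqrt\kappa\,|\log\varepsilon|^3)$ in this way, and he
also treats merely convex problems. Gladin et al.\ \cite{Gla} study a related nested scheme. Fomin and
Gasnikov \cite{FG} avoid accurate inner solves when the saddle function is smooth and strongly convex in
the primal variable. Zhang and Lan \cite{ZL} need $O(\varepsilon^{-1/2})$ evaluations of the full
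Jacobian of smooth constraints. To our knowledge, no earlier bound for nonsmooth constraints has a
leading term of order $\varepsilon^{-1/2}$ that is free of $m$.

We study the NCCP of \cite{ZZ18}:
\begin{equation}\label{P}
\mbox{(P):}\qquad \min\ F(u)=G(u)+J(u)\quad\mbox{s.t.}\quad \Theta(u)\in-\C,\quad
u\in\U=\U_1\times\cdots\times\U_N\subset\R^n .
\end{equation}
Here $\C\subset\R^m$ is a closed convex cone with dual cone $\C^*$, and $G$ is smooth. The terms
$J(u)=\sum_iJ_i(u_i)$ and $\Theta(u)=\sum_i\Theta_i(u_i)$ may be nonsmooth. We count \emph{block steps},
that is, solutions of the one-block subproblem that SPDC takes from the auxiliary problem principle
\cite{CZ}.

Our main result (Theorem~\ref{thm:main}) is that the costs of acceleration and of cutting planes can be
added rather than multiplied. If $\nabla G$ is $B_G$-Lipschitz and a solution lies within a known
distance $R$ of the starting point, a centroid primal-dual method (CPD) reaches accuracy $\varepsilon$ in
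\begin{equation}\label{intro}
O\Big(N\sqrt{B_GR^2/\varepsilon}+Nm\log(1/\varepsilon)\Big)
\end{equation}
block steps. The Lipschitz constant of $\Theta$ and the size of the multipliers enter only the
logarithm. The idea is to localize the optimal multiplier jointly with the optimal gradient of $G$, using
a density that is Gaussian in the gradient variable. CPD sweeps through all blocks, computes means of
log-concave densities in $\R^{n+m}$, and has a large absolute constant. Thus \eqref{intro} concerns the
number of block steps and not the arithmetic cost.

We also give a stochastic coordinate primal-dual method (SCPD). Its dual work consists of
$O(m\log(1/\varepsilon))$ convex problems in a space of dimension $m$. Up to an exponentially small
term, its expected error is $O(m\log(2m)N^2r^2/t^2)$, where $r$ bounds the initial distance in the norm
weighted by the \emph{block} Lipschitz constants (Theorem~\ref{thm:exp}). It also has the rate
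$O(1/t^2)$ on every sample path (Theorem~\ref{thm:sure}). Unlike SPDC, both methods evaluate the
objective, and we charge for these evaluations. For every fixed problem the new bounds eventually beat
$O(N/t)$. By \cite{OX}, an initial phase whose length grows with $m$ has to be expected.

Several ingredients are classical. We use the accelerated step of Auslender and Teboulle \cite{AT},
level sets of cutting plane models \cite{LNN}, and primal recovery by convex combinations \cite{NOR}.
Centroid cuts under a Gaussian prior come from learning theory \cite{GNT}. SCPD uses inscribed
ellipsoids \cite{TKE}, a relative error test in the style of \cite{SS}, and recursive regularization
\cite{AZ,LOZ}.

Section~\ref{sec:pre} collects the tools, Section~\ref{sec:alg} states the methods, and
Section~\ref{sec:conv} analyzes their stages. The almost sure and expected rates are proved in
Sections~\ref{sec:as} and~\ref{sec:exp}. Section~\ref{sec:ex} gives the matching example.

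\section{Preliminaries}\label{sec:pre}
\subsection{Notation and assumptions}
We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ for an absolute constant $C$. The unit ball of $\R^m$ is
$\Ball$. The Lagrangian is $L(u,p)=F(u)+\ip p{\Theta(u)}$.

\begin{assumption}\label{A1}
\begin{itemize}
\item[(i)] Each $\U_i$ is closed and convex, and $J_i:\U_i\to\R$ is convex and lower semicontinuous.
\item[(ii)] $G$ is convex on $\R^n$ with Lipschitz gradient, and $\nabla_iG$ is $L_i$-Lipschitz in $u_i$,
with $L_i>0$.
\item[(iii)] $\Theta$ is Lipschitz on $\U$, and $\ip p{\Theta(\cdot)}$ is convex for every $p\in\C^*$.
\item[(iv)] $L$ has a saddle point $(u^*,p^*)$ on $\U\times\C^*$, and a number $\mu\ge\|p^*\|+1$ is known.
\end{itemize}
\end{assumption}

SPDC uses the same $\mu$. We do not need the coercivity or the subgradient growth condition of
\cite{ZZ18}.

From now on we rescale $u_i$ by $\sqrt{L_i}$, so that \emph{all block constants equal $1$}. In the new
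variables, $B\ge1$ and $\tau$ are Lipschitz constants of $\nabla G$ and $\Theta$. The choice $L_i=B_G$ is
always allowed. It gives $B=1$ and multiplies squared distances by $B_G$.

A \emph{block step} takes an index $i$, a point $y\in\U$, a center $c_i$, a multiplier $q\in\C^*$ and
$\epsilon>0$. It returns $\nabla_iG(y)$ and
\[
\argmin_{u_i\in\U_i}\ \ip{\nabla_iG(y)}{u_i}+J_i(u_i)+\ip q{\Theta_i(u_i)}+\frac1{2\epsilon}\|u_i-c_i\|^2 .
\]
This is the subproblem of SPDC with the Euclidean core function and a free center and step size.
Evaluating $G$, $J$ and $\Theta$ at one point is charged as $N$ block steps.

\subsection{The Lagrangian and the error measure}
Let $F^*=F(u^*)$ and $P=\C^*\cap\mu\Ball$. After projecting $\Theta$ onto the span of $\C^*$, we may assume
that $P$ has nonempty interior in $\R^m$, and we take $m\ge1$. For $u\in\U$ put
\[
\Err(u)=\max_{p\in P}L(u,p)-F^*=F(u)-F^*+\mu\dist(\Theta(u),-\C).
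\]
Since $F^*\le L(u,p^*)\le F(u)+(\mu-1)\dist(\Theta(u),-\C)$, this quantity controls both accuracy criteria
of \cite{ZZ18}:
\begin{equation}\label{err}
\dist(\Theta(u),-\C)\le\Err(u),\qquad |F(u)-F^*|\le\mu\,\Err(u).
\end{equation}

\begin{assumption}\label{A2}
We are given $u^0\in\U$ and $r,\Delta>0$ with $\|u^0-u^*\|\le r$ and $\Err(u^0)\le\Delta$.
\end{assumption}

Both assumptions are in force throughout. Remark~\ref{rem:unknown} treats unknown $r$ and $\Delta$. Set
\[
\Gamma=2\mu\max\{\|\Theta(u^*)\|,\tau r\},\qquad
\ell(\varepsilon)=\log\frac{e(\Delta+\Gamma)}{\varepsilon},\qquad \omega=\log^2(eB).
\]

\begin{lemma}[Lower bound for the linearized Lagrangian]\label{lem:low}
Let $u\in\U$, $p\in P$, $h>0$, $\|z-u^*\|\le3r$ and $\rho\ge h\|u-z\|^2/(8r^2)$. Then
\[
L(u,p)+\rho\ \ge\ G(u^*)+\ip{\nabla G(u^*)}{u-u^*}+J(u)+\ip p{\Theta(u)}+\rho\ \ge\ F^*-4\Gamma-2\Gamma^2/h .
\]
\end{lemma}
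\begin{proof}
The first inequality is convexity of $G$. Since $u^*$ minimizes $L(\cdot,p^*)$ and $\|p-p^*\|\le2\mu$, the
middle term is at least $F^*-2\mu\|\Theta(u)\|+\rho$. With $a=\|u-z\|/r$, this is at least
$F^*-\Gamma(4+a)+ha^2/8$. Minimize over $a$.
\end{proof}

\subsection{Properties of convex bodies and log-concave measures}
For a convex body $K\subset\R^m$, let $\nu(K)$ be the logarithm of the volume of its largest inscribed
ellipsoid. For a concave function $\psi:\R^m\to\R$, put
\[
V=\max_P\psi,\qquad P(d)=\{p\in P:\psi(p)\ge V-d\}.
\]

\begin{lemma}[Level sets]\label{lem:level}
For $0<d\le d'$, the set $P(d)$ is a convex body. Both $\log\vol$ and $\nu$ increase by at most
$m\log(d'/d)$ from $P(d)$ to $P(d')$. If $V\le F^*+6h$ and $\psi\ge F^*-4\Gamma-2\Gamma^2/h$ on $P$, they
increase by at most $m\log(6(1+\Gamma/h)^2)$ from $P(h)$ to $P$.
\end{lemma}
\begin{proof}
By concavity, the homothety of ratio $d/d'$ about a maximizer maps $P(d')$ into $P(d)$. Also $P(d')=P$
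for large $d'$. Under the last hypothesis this holds for $d'=6h(1+\Gamma/h)^2$.
\end{proof}

The next lemma is a shallow-cut form of the estimate behind the method of inscribed ellipsoids
\cite{TKE}.

\begin{lemma}[Inscribed ellipsoids]\label{lem:john}
Let $c+A\Ball$ be the largest ellipsoid in $K$. If a convex body $K'\subset K$ misses a point of
$c+\frac12A\Ball$, then $\nu(K')\le\nu(K)-1/100$.
\end{lemma}
\begin{proof}
Assume $c=0$ and $A=I$. By John's theorem \cite{John} there are unit vectors $b_j$ and weights $c_j>0$
with $\ip{b_j}{\cdot}\le1$ on $K$, $\sum c_jb_j=0$ and $\sum c_jb_jb_j^\top=I$. Let $a+A'\Ball$ be the
largest ellipsoid in $K'$, where $A'$ is positive definite with eigenvalues $\lambda_i$. Suppose that
$\eta=-\log\det A'<1/100$.

The numbers $s_j=\ip{b_j}{(I-A')b_j}-\ip{b_j}a$ are nonnegative, and $\sum c_js_j=m-\operatorname{tr}A'$.
Hence
\[
\sum_i(\lambda_i-1-\log\lambda_i)+\sum_jc_js_j=\eta .
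\]
This forces $\lambda_i\le2$, and on $(0,2]$ we have $\lambda-1-\log\lambda\ge(\lambda-1)^2/4$. So
$\|I-A'\|_F\le0.2$. Now
\[
a=\sum_jc_j\ip{b_j}{(I-A')b_j}b_j-\sum_jc_js_jb_j .
\]
Since $\|\sum c_jd_jb_j\|^2\le\sum c_jd_j^2$ for all reals $d_j$, we get $\|a\|\le\|I-A'\|_F+\eta\le0.21$.
Thus $K'\supset0.59\,\Ball$, a contradiction.
\end{proof}

Let $g_\sigma$ be the density of $\mathcal N(0,\sigma^2I_n)$.

\begin{lemma}[Log-concave measures]\label{lem:lc}
Let $\pi$ have density proportional to $g_\sigma(v-v_0)e^{\ip bv}$ on a convex subset of $\R^n\times P$, and
zero elsewhere. Let $(\bar v,q)$ be its mean. Then every half-space containing $(\bar v,q)$ has measure at
least $1/e$, and $\E_\pi e^{\ip{v-\bar v}d}\le e^{\sigma^2\|d\|^2/2}$ for all $d$.
\end{lemma}
\begin{proof}
The first claim is Gr\"unbaum's inequality for log-concave measures \cite{LV}. By Pr\'ekopa's theorem, the
marginal density of $v$ is $g_\sigma$ times a log-concave function. The Brascamp--Lieb inequality
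\cite{BL} then gives $\operatorname{Var}\ip vd\le\sigma^2\|d\|^2$. This holds for every $b$, so it bounds the
second derivative of $s\mapsto\log\E_\pi e^{s\ip{v-\bar v}d}$. That function and its derivative vanish
at $0$.
\end{proof}

\begin{lemma}[Small ball estimate]\label{lem:ball}
Let $(Y_1,\dots,Y_k,Y_1',\dots,Y_k')$ be a centered Gaussian vector. Put $Y_0=0$ and
$\Sigma=\E\sum_j(|Y_j-Y_{j-1}|+|Y_j'|)$. Then all $2k$ coordinates lie in $[-\frac12,\frac12]$ with
probability at least $\exp(-8\Sigma-e^{-5}k/4)$.
\end{lemma}
\begin{proof}
We have $\int_0^1|\lfloor a+s\rfloor-\lfloor b+s\rfloor|\,ds=|a-b|$. So for some $s\in[0,1)$, the integer
vector $I$ with entries $\lfloor Y_j+s\rfloor-\lfloor Y_{j-1}+s\rfloor$ and $\lfloor Y_j'+s\rfloor$ satisfies
$\E\|I\|_1\le\Sigma$. By Gibbs' inequality, its entropy $H$ satisfies
\[
H\le8\Sigma+2k\log\sum_{i\in\mathbb Z}e^{-8|i|}\le8\Sigma+e^{-5}k/4 .
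\]
Some value of $I$ has probability at least $e^{-H}$, and this value confines the Gaussian vector to a
unit cube. By Anderson's inequality \cite{And}, the centered cube is at least as likely as any translate.
\end{proof}

\section{Primal-dual coordinate methods}\label{sec:alg}
Each method keeps a concave upper model $\psi$ of the dual function, and the model only decreases. The
symbols $V$ and $P(d)$ refer to the current model. The current output is $\bar u$, and $\bar u_t$ is the
output after $t$ block steps.

\subsection{The centroid method}
CPD stores a list of points $y\in\U$ and a list of pairs $(u_j,\rho_j)\in\U\times\R_+$. Here $j$ numbers
the stored vectors. The model is $\psi(p)=\max_vD(v,p)$, where $D=D_G+D_J$ and
\begin{align*}
D_G(v)&=\min_y\Big\{G(y)-\ip vy-\frac1{2B}\|v-\nabla G(y)\|^2\Big\},\\
D_J(v,p)&=\min_j\big\{J(u_j)+\ip p{\Theta(u_j)}+\ip v{u_j}+\rho_j\big\}.
\end{align*}
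The function $D+\|v\|^2/(2B)$ is concave. So a maximizer $(v_0,p_0)$ of $D$ on $\R^n\times P$ satisfies
\begin{equation}\label{growth}
D(v,p)\le V-\|v-v_0\|^2/(2B)\qquad\mbox{on }\R^n\times P .
\end{equation}

Let $Q_y(x)=G(y)+\ip{\nabla G(y)}{x-y}+\frac B2\|x-y\|^2\ge G(x)$. Then
$D_G(v)=\min_y\min_x\{Q_y(x)-\ip vx\}$. Call $(x,\gamma)$ \emph{admissible} if $D_G(v)\le\gamma-\ip vx$ for
all $v$. The admissible pairs form a convex set that grows with the list and contains $(x,Q_y(x))$ for each
stored $y$. Taking $v=\nabla G(x)$ shows that an admissible pair satisfies $G(x)\le\gamma$.

By the minimax theorem there are convex weights $\zeta_j$ with
\[
D_G(v)+\sum_j\zeta_j\big[J(u_j)+\ip p{\Theta(u_j)}+\ip v{u_j}+\rho_j\big]\le V\qquad\mbox{on }\R^n\times P .
\]
Put $\bar u=\sum\zeta_ju_j$ and $\bar\gamma=V-\max_{p\in P}\sum\zeta_j[J(u_j)+\ip p{\Theta(u_j)}+\rho_j]$. Then
$(\bar u,\bar\gamma)$ is admissible, and
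\begin{equation}\label{master}
D_J(v,p)\le V-\bar\gamma+\ip v{\bar u}\quad\mbox{on }\R^n\times P,\qquad
\Err(\bar u)+\sum_j\zeta_j\rho_j\le V-F^*.
\end{equation}
The second inequality uses $G(\bar u)\le\bar\gamma$ and convexity of $J+\ip p\Theta$.

\begin{algorithm}[CPD]
Start with the lists $\{u^0\}$ and $\{(u^0,0)\}$, and let $\delta=10^{-4}$. Stage $s=0,1,\dots$ uses
\[
h=h_s=\frac\Delta6\Big(\frac56\Big)^s,\qquad \theta=\min\Big\{1,\sqrt{\frac h{Br^2}}\Big\},\qquad
\kappa=\frac h{\theta r^2},\qquad\sigma=\delta\sqrt{\kappa h}.
\]
At the start of the stage, take $v_0$ as in \eqref{growth} and set
\[
V_0=V,\quad P_s=P(2h),\quad K=\R^n\times P_s,\quad (x,\gamma)=(x_0,\gamma_0)=(\bar u,\bar\gamma),\quad z=u^0 .
\]
Repeat the following while $V>V_0-h$ and the stage has made fewer than $4/\theta$ steps of type (Z).
\begin{enumerate}
\item Let $\pi$ be the probability measure with density proportional to
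\[
f(v,p)=g_\sigma(v-v_0)\exp\Big(\frac{\gamma-\gamma_0-\ip v{x-x_0}}{\theta h}\Big)\mathbf 1_K(v,p),
\]
and let $\pi_\alpha\propto e^{-\alpha\ip v{z-x}/h}\pi$. Take the largest $\alpha\in[0,1]$ whose relative
entropy satisfies $\KL(\pi_\alpha\|\pi)\le1$. Let $(\bar v,q)$ be the mean of $\pi_\alpha$.
\item Put $y=x+\theta(z-x)$. With $N$ block steps, compute
\[
u=\argmin_{u'\in\U}\ \ip{\nabla G(y)}{u'}+J(u')+\ip q{\Theta(u')}+\frac\kappa2\|u'-z\|^2 .
\]
Put $d=u-z$, $\rho=\kappa\|d\|^2/8$, $x'=x+\theta(u-x)$ and $\gamma'=Q_y(x')$. Store $y$ and $(u,\rho)$.
\item Put $a=(\gamma'-\gamma)/\theta-\ip{\bar v}{u-x}$ and
$W(v,p)=\gamma+\ip v{u-x}+J(u)+\ip p{\Theta(u)}+\rho$.
\begin{itemize}
\item[(C)] If $W(\bar v,q)<V_0-3h-\rho$, replace $K$ by $K\cap\{W\ge V_0-3h-\rho\}$.
\item[(X)] Otherwise, if $a\le-h-\rho$, replace $(x,\gamma)$ by $(1-\alpha)(x,\gamma)+\alpha(x',\gamma')$.
\item[(Z)] Otherwise, replace $z$ by $z+d/8$.
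\end{itemize}
\end{enumerate}
\end{algorithm}

The points $x,y,z$ stay in $\U$, the pair $(x,\gamma)$ stays admissible, and $\kappa\ge B\theta$.
Lemma~\ref{lem:mass} shows that $\int f>0$ whenever $\pi$ is needed.

\subsection{The stochastic method}
SCPD calls a routine $\mathrm{PROX}(q,z,\lambda)$ with $q\in P$, $z\in\U$ and $\lambda>0$. The routine returns
$x,z^+\in\U$ such that, with $\rho=\|x-z\|^2/(4\lambda)$ and $\vartheta=L(x,q)+\rho$,
\begin{equation}\label{cert}
\vartheta+\frac1{2\lambda}\|u-z^+\|^2\le L(u,q)+\frac1{2\lambda}\|u-z\|^2\qquad\forall u\in\U .
\end{equation}
The model is $\psi(p)=\min\{L(x,p)+\rho\}$ over the stored pairs $(x,\rho)$. By the minimax theorem, some
convex combination $\bar u$ of the stored points satisfies $\Err(\bar u)\le V-F^*$. This is the output.

\begin{algorithm}[SCPD]
Start with the pair $(u^0,0)$. At the start of stage $s=0,1,\dots$, set $h=h_s=2^{-s}\Delta$,
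$\Lambda=r^2/h$, $z=u^0$ and $\Lambda'=0$. While $\Lambda'<\Lambda$, perform the following \emph{search}.
\begin{enumerate}
\item Compute the largest ellipsoid $c+A\Ball$ in $P(h)$. Its $2m$ \emph{side points} are
$c\pm\frac12A_j$, where $A_j$ are the columns of $A$. Let $\lambda$ be the largest of
$\Lambda,\Lambda/4,\Lambda/16,\dots$ that is at most $\omega^2$.
\item If $\lambda\ge m^2\omega^2$, call $\mathrm{PROX}(q,z,\lambda/m^2)$ at each side point $q$. In any case,
call $\mathrm{PROX}(c,z,\lambda)$.
\item If some of these calls have $\vartheta<V-h$, store the pair $(x,\rho)$ of one of them and end the
search. We call this a \emph{cut}.
\item Otherwise replace $z$ by the point $z^+$ of the call at $c$, and add $\lambda$ to $\Lambda'$. If
$\Lambda'\ge\Lambda$, end the search. If not, multiply $\lambda$ by $4$ and return to step 2.
\end{enumerate}
\end{algorithm}

It remains to define PROX. Consider $\Phi=G+\Psi$, where $\Psi$ is $+\infty$ outside $\U$ and equals
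$J+\ip q\Theta+\frac\sigma2\|\cdot-b\|^2$ plus a constant on $\U$. An \emph{update of block $i$ with weight
$\beta$} replaces $x_i$ by the minimizer of $\ip{\nabla_iG(x)}{u_i}+\Psi_i(u_i)+\frac\beta2\|u_i-x_i\|^2$. It
costs one block step. The routine $\mathrm{RED}(\Phi,a)$ has three phases:
\begin{enumerate}
\item update all blocks of $a$ in parallel with weight $B$;
\item for $k=1,\dots,\lceil N\log B\rceil$, update a uniformly random block with weight
$\beta_k=\max\{1,B(1-1/N)^k\}$;
\item run $\lceil72N/\sqrt\sigma\rceil$ iterations of APPROX \cite{FR}, each on one uniformly random block.
\end{enumerate}

An \emph{attempt} at $\mathrm{PROX}(q,z,\lambda)$ uses $\sigma_j=4^j/\lambda$ and the least $k\ge0$ with
$\sigma_k\ge B$. Let $\Phi_0=L(\cdot,q)+\|\cdot-z\|^2/(2\lambda)$ on $\U$ and $a_{-1}=z$. For $j=0,\dots,k$ put
\[
a_j=\mathrm{RED}(\Phi_j,a_{j-1}),\qquad \Phi_{j+1}=\Phi_j+\tfrac32\sigma_j\|\cdot-a_j\|^2,\qquad
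\Psi_j=\Phi_j-G .
\]
Let $x$ minimize $\ip{\nabla G(a_k)}\cdot+\Psi_k$, and let $z^+$ minimize
$\widehat\Phi=G(x)+\ip{\nabla G(x)}{\cdot-x}+\Psi_0$. The attempt \emph{succeeds} if
$\widehat\Phi(z^+)\ge\vartheta$. Success implies \eqref{cert}, because $\widehat\Phi\le\Phi_0$ and
$\widehat\Phi$ is $1/\lambda$-strongly convex.

PROX makes independent attempts until one succeeds. After $\lceil\sqrt B\rceil$ failures it makes a
deterministic attempt. There RED is replaced by $\lceil72\sqrt{B/\sigma}\rceil$ iterations of APPROX with
all variables treated as one block.

\section{Convergence analysis}\label{sec:conv}
\subsection{The stages of CPD}
Steps of type (Z) are controlled by the distance from $z$ to $u^*$. The other steps are controlled by the
mass $Z=\int f$, which equals $\vol P_s$ at the start of stage $s$.

\begin{lemma}[Descent inequality for the primal center]\label{lem:z}
In every stage, $V_0\le F^*+6h$ and $\|x_0-u^*\|\le10r$. Moreover, $\|z-u^*\|\le3r$ throughout the stage,
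and the path of $z$ has length at most $6r/\sqrt\theta$.
\end{lemma}
\begin{proof}
Write $g=\nabla G(y)$. We have $x'=(1-\theta)x+\theta u=y+\theta d$ and $G(x)\le\gamma$. Convexity of $G$
therefore gives
\[
\gamma'\le(1-\theta)\gamma+\theta\big[G(u^*)+\ip g{u-u^*}\big]+\tfrac12B\theta^2\|d\|^2 .
\]
The optimality condition for $u$ gives
\[
\ip g{u-u^*}+J(u)-J(u^*)+\ip q{\Theta(u)-\Theta(u^*)}\le\kappa\ip d{u^*-z}-\kappa\|d\|^2 .
\]
Using $L(u^*,q)\le F^*$ and $B\theta\le\kappa$, we obtain
\[
a+W(\bar v,q)\le F^*+\kappa\ip d{u^*-z}-3\rho .
\]
In a step of type (Z) the left side exceeds $V_0-4h-2\rho$. So
$\kappa\ip d{u^*-z}\ge V_0-4h-F^*+\rho$, and $z^+=z+d/8$ satisfies
\begin{equation}\label{fejer}
\|z^+-u^*\|^2+\|z^+-z\|^2\le\|z-u^*\|^2+\frac{F^*+4h-V_0}{4\kappa}.
\end{equation}
Since $V_0\ge F^*$, the last term is at most $\theta r^2$. There are at most $5/\theta$ such steps. Hence
$\|z-u^*\|^2+\sum\|z^+-z\|^2\le6r^2$, which gives both claims on $z$.

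Initially $V=F^*+\Err(u^0)\le F^*+6h_0$. Suppose $V_0\le F^*+6h$. If the stage ends with $V\le V_0-h$, then
$V\le F^*+5h$. Otherwise it has made at least $4/\theta$ steps of type (Z), and summing \eqref{fejer} gives
$V_0-4h-F^*\le\kappa\theta r^2=h$. In both cases $V\le F^*+5h_s=F^*+6h_{s+1}$.

Finally, each stored pair has a center $z_j$ with
\begin{equation}\label{stored}
\|z_j-u^*\|\le3r,\qquad\rho_j\ge h\|u_j-z_j\|^2/(8r^2),
\end{equation}
because $\kappa\ge h/r^2$ in every stage and $h$ decreases. By \eqref{master}, $\sum\zeta_j\rho_j\le6h$.
Thus $\|x_0-u^*\|\le3r+\sqrt{48}\,r\le10r$.
\end{proof}

\begin{lemma}[Descent inequalities for the mass]\label{lem:desc}
A step of type {\rm(C)} lowers $\log Z$ by at least $e^{-5}$. A step of type {\rm(X)} lowers it by at least
$1+\alpha\rho/(2h)$.
\end{lemma}
\begin{proof}
In case (C), the removed set $H$ contains a half-space through the mean of $\pi_\alpha$. So
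$\pi_\alpha(H)\ge1/e$ by Lemma~\ref{lem:lc}. The data processing inequality gives
\[
1\ge\KL(\pi_\alpha\|\pi)\ge\pi_\alpha(H)\log\frac1{\pi(H)}-\log2 ,
\]
and hence $\pi(H)\ge e^{-5}$.

In case (X), $f$ is multiplied by $\exp(\alpha[a-\ip{v-\bar v}{z-x}-\ip{v-\bar v}d]/h)$. By the definition of
$\pi_\alpha$, we have $\E_\pi e^{-\alpha\ip{v-\bar v}{z-x}/h}=e^{-\KL(\pi_\alpha\|\pi)}$. So $\log Z$ changes by
\[
\frac{\alpha a}h-\KL(\pi_\alpha\|\pi)+\log\E_{\pi_\alpha}e^{-\alpha\ip{v-\bar v}d/h}.
\]
By Lemma~\ref{lem:lc}, the last term is at most
$\alpha^2\sigma^2\|d\|^2/(2h^2)=4\alpha^2\delta^2\rho/h\le\alpha\rho/(2h)$. The claim follows because
$a\le-h-\rho$, and because either $\alpha=1$ or $\KL(\pi_\alpha\|\pi)=1$.
\end{proof}

The next lemma is the key estimate. The normals of the cuts in the variable $v$ change slowly, so the
Gaussian factor loses little mass, whatever the dimension $n$.

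\begin{lemma}[Lower bound for the mass]\label{lem:mass}
Consider a moment between two steps of a stage at which $V>V_0-h$. Let $k$ be the number of steps of type
{\rm(C)} so far in the stage. Let $M$ be the sum of $1+\alpha\rho/(2h)$ over its steps of type {\rm(X)}. Put
$P'=\{p\in P:\psi(p)\ge V_0-2h\}$. Then, for an absolute constant $C_0$,
\[
\log Z\ge\log\vol P'-C_0/\theta-(M+e^{-5}k)/2 .
\]
\end{lemma}
\begin{proof}
The set $P'$ is a convex body inside $P_s$. Fix $p\in P'$ and choose $\hat v$ with $D(\hat v,p)\ge V_0-2h$.
The functions $D_G$ and $D_J$ have not increased since the stage began. So \eqref{growth} gives
$\|\hat v-v_0\|^2\le4Bh$, and therefore
\begin{equation}\label{prior}
\frac{\|\hat v-v_0\|^2}{2\sigma^2}\le\frac{2B}{\delta^2\kappa}\le\frac2{\delta^2\theta}.
\end{equation}
By admissibility, and by \eqref{master} at the start of the stage,
\begin{equation}\label{tilt}
\gamma-\ip{\hat v}x\ge D_G(\hat v)\ge V_0-2h-D_J(\hat v,p)\ge\gamma_0-\ip{\hat v}{x_0}-2h .
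\end{equation}

Label the data of the steps of type (C) by $j=1,\dots,k$. Admissibility of $(x_j,\gamma_j)$ gives
$W_j(\hat v,p)\ge D(\hat v,p)\ge V_0-2h$. Hence $(\hat v+\xi,p)\in K$ for all $\xi$ in the symmetric set
\[
\Xi=\big\{\xi:\ |\ip\xi{z_j-x_j}|\le h/2,\ \ |\ip\xi{d_j}|\le h/2+\rho_j\ \mbox{ for all }j\big\}.
\]
For $\xi\in\Xi$, \eqref{prior} and \eqref{tilt} give
$f(\hat v+\xi,p)\ge e^{-(2+2\delta^{-2})/\theta}g_\sigma(\xi)e^{\ip b\xi}$ for some fixed vector $b$. Pair $\xi$
with $-\xi$, use $\cosh\ge1$, and integrate over $p\in P'$. This yields
\begin{equation}\label{Zlow}
Z\ge e^{-(2+2\delta^{-2})/\theta}\,\vol P'\int_\Xi g_\sigma .
\end{equation}

We apply Lemma~\ref{lem:ball} to $Y_j=\ip\xi{z_j-x_j}/h$ and $Y_j'=\ip\xi{d_j}/(h+2\rho_j)$, with
$\xi\sim\mathcal N(0,\sigma^2I)$. In every step,
\begin{equation}\label{scales}
\sigma/h=\delta/(r\sqrt\theta),\qquad\sigma\|d\|=\delta\sqrt{8\rho h}\le\delta(h+2\rho).
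\end{equation}
In particular $\E|Y_j'|\le\delta$. Also, $\E\sum|Y_j-Y_{j-1}|$ is at most $\sigma/h$ times the sum of
$\|u^0-x_0\|\le11r$ and the path lengths of $z$ and $x$.

To bound the path of $x$, let $\chi$ be the distance from $x$ to the ball of radius $10r$ about $u^*$. This
ball contains $x_0$ and $z$. A step of type (X) gives $\chi^+\le(1-\alpha\theta)\chi+\alpha\theta\|d\|$, so
$\sum\alpha\theta\chi\le\sum\alpha\theta\|d\|$. Since $\|u-x\|\le\|d\|+20r+\chi$, the path of $x$ has length
at most $\sum\alpha\theta(20r+2\|d\|)$. By \eqref{scales}, its product with $\sigma/h$ is at most
$\delta\sum(22+4\alpha\rho/h)\le22\delta M$.

Together with Lemma~\ref{lem:z}, this gives $\Sigma\le\delta(17/\theta+22M+k)$. Since $176\delta\le1/2$ and
$8\delta\le e^{-5}/4$, Lemma~\ref{lem:ball} yields
$\log\int_\Xi g_\sigma\ge-1/\theta-(M+e^{-5}k)/2$. Insert this in \eqref{Zlow}.
\end{proof}

\begin{proposition}[Length of a stage]\label{prop:stage}
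There is an absolute constant $C_1$ such that the number of steps in stage $s$ of CPD is at most
\[
C_1(1/\theta+m)+2e^5\log(\vol P_s/\vol P_{s+1}).
\]
\end{proposition}
\begin{proof}
While $V>V_0-h$, Lemmas~\ref{lem:desc} and~\ref{lem:mass} give
\begin{equation}\label{count}
(M+e^{-5}k)/2\le C_0/\theta+\log(\vol P_s/\vol P').
\end{equation}
For $v^*=\nabla G(u^*)$ we have $D_G(v^*)\ge G(u^*)-\ip{v^*}{u^*}$. So \eqref{stored} and
Lemma~\ref{lem:low} give
\begin{equation}\label{psilow}
\psi(p)\ge D(v^*,p)\ge F^*-4\Gamma-2\Gamma^2/h\qquad\forall p\in P .
\end{equation}
Since $P'\supset P(h)$, Lemma~\ref{lem:level} bounds $\vol P'$ from below. Hence the stage is finite.

Apply \eqref{count} just before the last step. Every value of $V$ is at least $F^*\ge V_0-6h$. So at that
moment $P_{s+1}\subset\{p\in P:\psi(p)\ge V_0-8h\}\subset P(8h)$, and Lemma~\ref{lem:level} gives
$\vol P_{s+1}\le8^m\vol P'$. The stage has at most $M+k+5/\theta+1$ steps, which proves the claim.
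\end{proof}

\subsection{The stages of SCPD}
We call $N(\sqrt\lambda+\omega)$ the \emph{nominal cost} of $\mathrm{PROX}(q,z,\lambda)$.

\begin{lemma}[Cost of a certified proximal step]\label{lem:prox}
A random attempt succeeds with probability at least $1/2$, and the deterministic attempt always succeeds.
The cost of a call is at most an absolute constant times the product of its nominal cost and its number
of random attempts.
\end{lemma}
\begin{proof}
\emph{Step 1: RED contracts.} Let $w$ minimize $\Phi$, and write $\phi(x)=\Phi(x)-\Phi(w)$. Let $\tilde x$
result from updating all blocks of $x$ with weight $\beta\ge1$, and $x^+$ from updating one random block.
Strong convexity of the subproblem and convexity of $G$ give
\[
\ip{\nabla G(x)}{\tilde x-x}+\Psi(\tilde x)-\Psi(x)+\tfrac\beta2\|\tilde x-x\|^2
\le-\phi(x)+\tfrac\beta2\big(\|x-w\|^2-\|\tilde x-w\|^2\big).
\]
For $\beta=B$, the left side is at least $\Phi(\tilde x)-\Phi(x)$. So the first phase ends at a point $x^0$
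with $\phi(x^0)/B+\frac12\|x^0-w\|^2\le\frac12\|a-w\|^2$. For every $\beta\ge1$, the left side is at least
$N\,\E[\Phi(x^+)-\Phi(x)]$. Hence
\[
\E\big[\phi(x^+)/\beta+\tfrac12\|x^+-w\|^2\big]\le(1-1/N)\phi(x)/\beta+\tfrac12\|x-w\|^2 .
\]
Put $\beta_0=B$. Since $(1-1/N)/\beta_k\le1/\beta_{k-1}$ and the last weight is $1$, the second phase ends at
a point $x$ with $\E[\phi(x)+\frac12\|x-w\|^2]\le\frac12\|a-w\|^2$.

By \cite[Theorem 3]{FR}, $i$ iterations of APPROX from $x$ produce a point of $\U$ at which
\[
\E\phi\le\frac{4N^2}{(i-1+2N)^2}\Big[\Big(1-\frac1N\Big)\phi(x)+\frac12\|x-w\|^2\Big].
\]
As $\phi\ge\frac\sigma2\|\cdot-w\|^2$, it follows that
\begin{equation}\label{red}
\E\|\mathrm{RED}(\Phi,a)-w\|\le\|a-w\|/36 .
\end{equation}
For a single block, the same theorem gives $\phi\le2B\|a-w\|^2/(i+1)^2$ after $i$ iterations from $a$. So
the deterministic variant satisfies \eqref{red} without the expectation.

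\emph{Step 2: the test is passed.} Let $w_j$ minimize $\Phi_j$, and put $\varrho_j=\|a_j-w_j\|$ and
$\varrho=\|z-w_0\|$. The point $w_{j+1}$ is the image of $a_j$ under a proximal map of $\Phi_j$. By firm
nonexpansiveness, both $\|w_{j+1}-a_j\|$ and $\|w_{j+1}-w_j\|$ are at most $\varrho_j$. So \eqref{red} gives
$\E\varrho_j\le36^{-j-1}\varrho$.

The point $w_k$ minimizes $\ip{\nabla G(w_k)}\cdot+\Psi_k$, so $\|x-w_k\|\le B\varrho_k/\sigma_k\le\varrho_k$.
Thus $\|x-a_k\|\le2\varrho_k$, and $\|x-a_j\|\le\sum_{i=j}^k\varrho_i$ for $j<k$. The vector
\[
\xi=\nabla G(x)-\nabla G(a_k)-\sum_{j<k}3\sigma_j(x-a_j)
\]
lies in $\partial\Phi_0(x)=\partial\widehat\Phi(x)$ and has norm at most $4\sum_{j\le k}\sigma_j\varrho_j$.
Hence $\E\lambda\|\xi\|\le\varrho/8$. So $\lambda\|\xi\|\le\varrho/4$ with probability at least $1/2$, and
always in the deterministic attempt. On this event $\|x-w_0\|\le\lambda\|\xi\|\le\varrho/4$, so
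$\|x-z\|\ge3\lambda\|\xi\|$. Therefore
\[
\widehat\Phi(z^+)\ge\Phi_0(x)-\frac\lambda2\|\xi\|^2\ge
L(x,q)+\Big(\frac12-\frac1{18}\Big)\frac{\|x-z\|^2}\lambda\ge\vartheta .
\]

\emph{Step 3: the cost.} A random attempt takes $O(N\sqrt\lambda+N(k+1)\log(eB))$ block steps. Since
$k+1\lesssim\log(eB)+\lambda^{1/4}$, this is $O(N(\sqrt\lambda+\omega))$. The deterministic attempt takes
$O(N(\sqrt{B\lambda}+1))$ block steps, and it occurs only after $\lceil\sqrt B\rceil$ random attempts.
\end{proof}

\begin{lemma}[Number of cuts]\label{lem:cuts}
The following statements hold on every sample path of SCPD.
\begin{itemize}
\item[\rm(i)] Every call has $\lambda\le\Lambda$ and $\|z-u^*\|^2\le3r^2$. If $\vartheta\ge V-h$, then
$\|z^+-u^*\|^2\le5r^2$. Throughout each stage, $V\le F^*+3h$.
\item[\rm(ii)] Each cut lowers $\nu(P(h))+2mV/h$ by at least $1/100$.
\item[\rm(iii)] The stages $0,\dots,S-1$ make $O(mS+m\log(1+\Gamma/h_S))$ searches in total.
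\end{itemize}
\end{lemma}
\begin{proof}
(i) A move with $\lambda=\Lambda$ ends the stage, so $\lambda\le\Lambda$. If $\vartheta\ge V-h$, then \eqref{cert}
at $u^*$ gives
\[
\|z^+-u^*\|^2\le\|z-u^*\|^2-2\lambda(V-h-F^*)\le\|z-u^*\|^2+2\lambda h .
\]
The distance bounds follow, since $\Lambda'<\Lambda=r^2/h$ at each call. Summing the first inequality over
the moves of a stage gives $V-h-F^*\le r^2/(2\Lambda)=h/2$ at its end. So $V\le F^*+3h_{s+1}$ from then on.

(ii) Suppose the cut is made at $q$ and lowers $V$ by $b\ge0$. Write $\psi^+$ for the new model and $P^+(h)$
for its level set. If $b\ge h/2$, then $P^+(h)\subset P(h+b)$. By Lemma~\ref{lem:level}, $\nu$ increases by at
most $mb/h\le2mb/h-1/2$. If $b<h/2$, then $\{p\in P:\psi^+(p)\ge V-h\}=P^+(h-b)$ is a convex body in $P(h)$
that misses $q$. By Lemmas~\ref{lem:john} and~\ref{lem:level}, $\nu$ increases by at most
$-1/100-m\log(1-b/h)\le-1/100+2mb/h$.

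(iii) By (i), the term $2mV/h$ drops by at most $6m$ within a stage. Halving $h$ does not increase
$\nu(P(h))$. By (i) and Lemmas~\ref{lem:low} and~\ref{lem:level}, we always have
$\nu(P(h))\ge\nu(P)-m\log(6(1+\Gamma/h)^2)$. Now (ii) bounds the number of cuts. Each stage has exactly one
search without a cut.
\end{proof}

\begin{proposition}[Total nominal cost]\label{prop:work}
Let $0<\varepsilon<\Delta$, and let $S$ be the least index with $3h_S\le\varepsilon$. On every sample path, the
nominal costs of the calls in stages $0,\dots,S-1$ sum to $O(\mathcal W(\varepsilon))$, where
\[
\mathcal W(\varepsilon)=Nr\sqrt{m\log(2m)/\varepsilon}+Nm^2\omega\,\ell(\varepsilon).
\]
\end{proposition}
\begin{proof}
Let $\lambda_*$ be the last value of $\lambda$ in a search. A search with more than one round starts at
$\lambda>\omega^2/4$. The side calls of a round have total nominal cost at most $4N\sqrt\lambda$. So a search
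has nominal cost $O(N(\sqrt{\lambda_*}+\omega))$. Call it \emph{long} if $\lambda_*\ge4m^2\omega^2$. By
Lemma~\ref{lem:cuts}(iii), the other searches contribute $O(Nm^2\omega\,\ell(\varepsilon))$.

Fix a stage. A long search added $\lambda_*/4$ to $\Lambda'$ without ending the stage. Hence
\begin{equation}\label{budget}
\sum_{\rm long}\lambda_*\le4\Lambda .
\end{equation}
We claim that for each $j\ge0$, the number of long searches with $\lambda_*\ge4^{-j}\Lambda$ is
$O(m(\log(2m)+j))$.

Take the first such search, with its values of $V$, $c$ and $A$. In its next-to-last round, every side point
$q$ was tested with $\lambda'=\lambda_*/(4m^2)$ and gave $\vartheta\ge V-h$. Let $z$ be the center of that
round. Lemma~\ref{lem:cuts}(i) gives $\|z-z^+\|\le4r$, so \eqref{cert} implies
\[
L(u,q)\ge V-h-(4r/\lambda')\|u-z\|\qquad\forall u\in\U .
\]
A pair $(x,\rho)$ stored later in the stage has a center $\tilde z$ with $\|\tilde z-z\|\le4r$ and
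$\rho\ge\|x-\tilde z\|^2/(4\Lambda)$. Minimizing over $\|x-\tilde z\|$ gives
\[
L(x,q)+\rho\ge V-h-\frac{16r^2}{\lambda'}-\frac{16\Lambda r^2}{\lambda'^2}\ge V-bh,\qquad
b=33\,(4^{j+1}m^2)^2 .
\]
Earlier pairs obey the same bound, because $q\in P(h)$. So at the end of the stage, $P(bh)$ contains all the
side points, and hence the ellipsoid $c+A\Ball/(2\sqrt m)$. By Lemma~\ref{lem:level}, $\nu(P(h))$ has dropped
by at most $m\log(2b\sqrt m)$ since this search began. By Lemma~\ref{lem:cuts}, at most
$100m(\log(2b\sqrt m)+6)$ cuts were made in that time. This proves the claim.

Let $j_0=\lceil\log_2m\rceil$. For the searches with $\lambda_*\ge4^{-j_0}\Lambda$, use the claim, \eqref{budget}
and the Cauchy--Schwarz inequality. For the rest, use the claim alone. This gives
\[
\sum_{\rm long}\sqrt{\lambda_*}\lesssim\sqrt{m\log(2m)\Lambda}+\sum_{j>j_0}m(\log(2m)+j)2^{-j}\sqrt\Lambda
\lesssim\sqrt{m\log(2m)\Lambda}.
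\]
Finally, $\Lambda$ doubles from one stage to the next and is at most $3r^2/\varepsilon$ in stage $S-1$.
\end{proof}

\section{Almost sure convergence rate analysis}\label{sec:as}
Let $T(\varepsilon)$ be the number of block steps made until $V\le F^*+\varepsilon$. Since $V$ never increases,
$\Err(\bar u_t)\le\varepsilon$ for all $t\ge T(\varepsilon)$, and $\Err(\bar u_t)\le\Delta$ for all $t$. By
\eqref{err}, each bound below applies to both feasibility and primal suboptimality.

\begin{theorem}[Optimal convergence rate]\label{thm:main}
Under Assumptions~\ref{A1} and~\ref{A2}, CPD satisfies
\[
T(\varepsilon)\lesssim N\sqrt{\frac{Br^2}\varepsilon}+Nm\log\frac{e(\Delta+\Gamma)}\varepsilon
\qquad(0<\varepsilon<\Delta).
\]
Consequently, for an absolute constant $c>0$ and all $t\ge1$,
\[
\Err(\bar u_t)\lesssim\frac{N^2Br^2}{t^2}+(\Delta+\Gamma)\exp\Big(-\frac{ct}{Nm}\Big).
\]
\end{theorem}
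\begin{proof}
Let $S$ be the least index with $6h_S\le\varepsilon$. Then $h_S>5\varepsilon/36$ and
$S\lesssim\ell(\varepsilon)$. By Lemma~\ref{lem:z}, $V\le F^*+\varepsilon$ when stage $S$ begins.

Sum Proposition~\ref{prop:stage} over $s<S$. The terms $1/\theta\le1+\sqrt{Br^2/h_s}$ add up to
$O(S+\sqrt{Br^2/\varepsilon})$. The volume terms telescope. By \eqref{psilow} and Lemma~\ref{lem:level},
\[
\log(\vol P_0/\vol P_S)\le m\log\big(6(1+\Gamma/h_S)^2\big)\lesssim m\,\ell(\varepsilon).
\]
Each step costs $O(N)$ block steps, which proves the first bound. For the second, take the smallest
$\varepsilon$ for which each of the two terms in the bound on $T(\varepsilon)$, with its constant, is at most
$t/2$. If this $\varepsilon$ is at least $\Delta$, use $\Err(\bar u_t)\le\Delta$.
\end{proof}

The choice $L_i=B_G$ gives $B=1$ and $r^2=B_GR^2$, which is \eqref{intro}.

\begin{theorem}[Almost sure convergence rate of SCPD]\label{thm:sure}
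Under Assumptions~\ref{A1} and~\ref{A2}, there is an absolute constant $c>0$ such that, on every sample path
of SCPD and for all $t\ge1$,
\[
\Err(\bar u_t)\lesssim\frac{m\log(2m)N^2Br^2}{t^2}
+(\Delta+\Gamma)\exp\Big(-\frac{ct}{Nm^2\omega\sqrt B}\Big).
\]
\end{theorem}
\begin{proof}
A call makes at most $\lceil\sqrt B\rceil$ random attempts. So Lemma~\ref{lem:prox},
Lemma~\ref{lem:cuts}(i) and Proposition~\ref{prop:work} give
$T(\varepsilon)\lesssim\sqrt B\,\mathcal W(\varepsilon)$. Invert this bound as in Theorem~\ref{thm:main}.
\end{proof}

Since $\Err$ is lower semicontinuous, every cluster point of $\{\bar u_t\}$ solves (P), for either method. If
$F$ is coercive on $\U$, as in \cite{ZZ18}, the sequence is also bounded, because
$F(\bar u_t)\le F^*+\Delta$.

\begin{remark}[Unknown $r$ and $\Delta$]\label{rem:unknown}
Both methods are well defined for all $r,\Delta>0$, and $\Err(\bar u)\le V-F^*$ always holds. Run copies
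$j=1,2,\dots$ with $r=\Delta=2^j$, give copy $j$ a share $2^{-j}$ of the block steps, and report the output
with the smallest $V$. Some copy satisfies Assumption~\ref{A2}. So the rate $O(1/t^2)$ holds under
Assumption~\ref{A1} alone, with a larger problem-dependent constant.
\end{remark}

\section{Expected convergence rate}\label{sec:exp}
Random sampling removes the global constant $B$, which can be as large as $N$, from the leading term of
Theorem~\ref{thm:sure}.

\begin{theorem}[Expected rate and high probability complexity bound]\label{thm:exp}
Under Assumptions~\ref{A1} and~\ref{A2}, SCPD has the following properties.
\begin{itemize}
\item[\rm(i)] For $0<\varepsilon<\Delta$ and $0<\eta<1$, with probability at least $1-\eta$,
\[
T(\varepsilon)\lesssim\mathcal W(\varepsilon)+N\big(r/\sqrt\varepsilon+\omega\big)\log(1/\eta).
\]
\item[\rm(ii)] For an absolute constant $c>0$ and all $t\ge1$,
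\[
\E\,\Err(\bar u_t)\lesssim\frac{m\log(2m)N^2r^2}{t^2}+(\Delta+\Gamma)\exp\Big(-\frac{ct}{Nm^2\omega}\Big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Number the calls in the stages covered by Proposition~\ref{prop:work}. That proposition bounds their
number by a deterministic constant. Let call $i$ have nominal cost $b_i$ and make $A_i$ random attempts. The
number $b_i$ is known before the call starts, and $b_i\le\bar b=N(r\sqrt{3/\varepsilon}+\omega)$.

Given the past, $\Prob(A_i>j)\le2^{-j}$ by Lemma~\ref{lem:prox}. So the conditional expectation of
$e^{A_i/3}$ is at most $\sum_{j\ge1}2^{-j}e^{j/3}\le e$. By Jensen's inequality, that of
$\exp(b_iA_i/(3\bar b))$ is at most $e^{b_i/\bar b}$. Hence
\[
\E\exp\Big(\sum_i\frac{b_iA_i}{3\bar b}-\sum_i\frac{b_i}{\bar b}\Big)\le1 .
\]
By Markov's inequality, $\sum b_iA_i\le3\sum b_i+3\bar b\log(1/\eta)$ with probability at least $1-\eta$. It
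remains to use $T(\varepsilon)\lesssim\sum b_iA_i$ and $\sum b_i\lesssim\mathcal W(\varepsilon)$.

(ii) Let $C_2$ be the constant in (i), and let $\varepsilon_t$ solve $C_2\mathcal W(\varepsilon_t)=t/2$. Then
$\varepsilon_t$ is bounded by the right side of (ii). For $\varepsilon_t<\varepsilon<\Delta$, part (i) gives
\[
\Prob\big(\Err(\bar u_t)>\varepsilon\big)\le\Prob\big(T(\varepsilon)>t\big)\le
\exp\Big(-\frac{t\sqrt\varepsilon}{4C_2Nr}\Big)+\exp\Big(-\frac t{4C_2N\omega}\Big).
\]
Integrating over $\varepsilon$ yields
$\E\,\Err(\bar u_t)\le\varepsilon_t+32C_2^2N^2r^2/t^2+\Delta e^{-t/(4C_2N\omega)}$.
\end{proof}

\section{A worst-case example}\label{sec:ex}
A direct sum of Nesterov's quadratic shows that the leading term of \eqref{intro} cannot be lowered. The
construction is standard. Let $u^0=0$. Say that a method has the \emph{block span property} on a problem if
each block of every query point, center and output lies in the span of the vectors returned earlier for that
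block. SPDC with the Euclidean core function, CPD and SCPD all have this property on the problem below.

\begin{proposition}[Lower bound]
Let $t\ge N$ and $r>0$. There is a problem {\rm(P)} with $B=1$ and $\|u^0-u^*\|=r$ on which every method with
the block span property has $\Err(\bar u_t)\ge N^2r^2/(192\,t^2)$, however it selects the blocks.
\end{proposition}
\begin{proof}
Let $k=\lfloor2t/N\rfloor$. The proof of \cite[Theorem 2.1.7]{Nes04} gives a convex quadratic $\varphi$ on
$\R^{2k+1}$ with $1$-Lipschitz gradient and minimizer $w^*$ that has two properties. If $w$ is supported on the
first $j$ coordinates, then $\nabla\varphi(w)$ is supported on the first $j+1$. If $w$ is supported on the first
$k$ coordinates, then $\varphi(w)-\varphi(w^*)\ge3\|w^*\|^2/(32(k+1)^2)$. Scale its linear term so that
$\|w^*\|^2=r^2/N$.

Take $G(u)=\sum_i\varphi(u_i)$, $J=0$, $\U=\R^n$, and let $\Theta$ be a constant in $-\C$. A block step extends
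the support in its block by at most one coordinate. At least $N/2$ blocks receive at most $k$ steps. Hence
$\Err(\bar u_t)\ge3r^2/(64(k+1)^2)$, and $k+1\le3t/N$.
\end{proof}

Within this class of methods, the leading term of \eqref{intro} is therefore optimal in $N$, $B_G$, $R$ and
$\varepsilon$ for every $m$. The leading term of Theorem~\ref{thm:exp}(ii) is optimal for each fixed $m$. We do
not know whether its factor $m\log(2m)$ can be removed while keeping the block constants.

\begin{thebibliography}{99}
\bibitem{Xu22} Y. Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the
same convergence rate as for unconstrained problems, SIAM J. Optim., 32 (2022); arXiv:2010.02282.
\end{thebibliography}

\end{document}
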